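# Comparing Labels Instead of Estimating Noise: The Optimal Sample Complexity of Learning with Unknown Transition Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistent methods for learning with noisy labels usually estimate a transition matrix, which has about $c^2$ parameters per annotator for $c$ classes. Class2Simi suggests that comparing labels in pairs could make an accurate estimate unnecessary. How many examples does unknown noise really cost? We answer this question for realizable multi-class learning, up to absolute constants in all parameters. We assume only that different classes have distinguishable noisy labels, so the matrices may be singular and need not have a dominant diagonal. With one annotator, $2^d$ candidate classifiers, and fixed accuracy and separation, $\Theta(d+c^{4/3}d^{1/3})$ examples are necessary and sufficient. With sufficiently many annotators, the cost grows only as the square root of their number. The optimal learner sees only noisy similarity labels, while the lower bound covers learners that see the noisy class labels. In contrast, forward correction with learned matrices can need as many examples as there are noise parameters, up to a constant.

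## 1. Introduction

Label noise is commonly modeled by a transition matrix. Learning this matrix becomes expensive when there are many classes, and more so when every annotator has a different one.

Wu et al. (2021) asked whether pairwise learning can mitigate label noise. Their method, Class2Simi, records only whether two noisy labels agree. It is empirically insensitive to errors in the estimated matrix, and its gain over loss correction is largest on their benchmark with the most classes. They also observed that the pairwise problem can stay informative when the matrix is singular.

Similarity labels are functions of the class labels, so they cannot add information. They may, however, let a learner avoid estimating the noise. This raises the question studied here: *how many examples are needed to learn the classifier when the noise is unknown, and do similarity labels attain that number?*

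We make four contributions.

- We give a learner that uses only similarity labels. It requires no anchor points, no invertibility and no estimate of a transition matrix.
- We prove a matching lower bound for all learners. The bounds agree in the numbers of classes, annotators and hypotheses, and in the accuracy, noise separation and smallest class probability.
- We show that linear classifiers in fixed dimension $q\ge4$ need $\tilde\Theta(c^{5/3})$ examples under an unknown matrix, against $\tilde\Theta(c)$ under a known one.
- We prove that joint maximum likelihood over the classifier and the matrices is polynomially suboptimal.

Section 2 defines the problem. Section 3 presents the learner and the matching bounds, and Section 4 compares it with pointwise learning. Section 5 concludes, and the appendices contain the proofs.

## 2. Problem Setup and Related Work

Let $\mathcal F$ be a class of at most $2^d$ classifiers $f:\mathcal X\to[c]$, where $d\ge1$ is an integer. An instance $X$ has clean label $Y=f^*(X)$ for an unknown $f^*\in\mathcal F$. Its distribution is arbitrary, except that each class has probability at least $p\in[0,1/c]$. Thus $p=0$ is the distribution-free setting, and $p=1/c$ is the balanced setting of Wu et al.

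Each instance goes to an independent, uniformly random annotator $A\in[G]$, who reports $\bar Y=j$ with probability $T^A_{Yj}$. We observe $n$ independent copies of $(X,A,\bar Y)$. The usual class-dependent noise model is $G=1$. The matrices are unknown and satisfy

$$
\frac1G\sum_{a=1}^G \mathrm{TV}\big(T^a_{y\cdot},T^a_{y'\cdot}\big)\ge\gamma\qquad\text{for all }y\ne y'. \tag{1}
$$

Some such condition is necessary. If two rows coincide for every annotator, the labels say nothing about the boundary between those classes.

Condition (1) does not identify the names of the classes, so we evaluate $g:\mathcal X\to[c]$ by

$$
\mathrm{err}(g)=\min_{\phi:[c]\to[c]}P\big(\phi(g(X))\ne Y\big).
$$

We call $\phi$ a *naming* and the level sets of $g$ *clusters*. Naming each cluster by one randomly drawn clean example gives expected error at most $2\,\mathrm{err}(g)$, since $1-\sum_yq_y^2\le2(1-\max_yq_y)$ for every probability vector $q$. A learner *succeeds* if $\mathrm{err}(\hat f)\le\varepsilon$ with probability at least $0.9$.

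**Learning with noisy labels.** Loss correction uses a known or estimated matrix (Patrini et al., 2017). Guarantees for estimating it remain an active topic (de Juan et al., 2026), and crowdsourcing methods fit one matrix per annotator (Khetan et al., 2018). Ignoring the noise works under diagonal dominance, at a cost governed by the dominance margin (Zhu et al., 2024; Diakonikolas et al., 2025). Under (1), that margin can be zero or negative. For similarity labels, Bao et al. (2022) analyze two classes, and Nguyen et al. (2023) obtain multi-class identifiability under rank and scattering conditions.

**Distribution testing.** Our closest technical predecessors test distributions without learning them (Batu et al., 2013; Chan et al., 2014). Diakonikolas et al. (2021) show that testing closeness on $m$ symbols, at distance $\gamma$ and error probability $e^{-d}$, takes

$$
\Theta\big(d/\gamma^2+\sqrt{md}/\gamma^2+m^{2/3}d^{1/3}/\gamma^{4/3}\big) \tag{2}
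$$

samples. Gerber, Han and Polyanskiy (2023) build optimal tests from the sign of a difference of histograms. Lemma 1 adapts their analysis of this sign. Our lower bound uses random signs (Paninski, 2008) and masking by frequent symbols (Batu et al., 2013; Valiant, 2011).

In those testing problems the samples to be compared are given. Here the partition itself is unknown, and a wrong cluster may mix small pieces of all $c$ classes. Our reduction handles such mixtures without losing any factor in $c$. With many annotators, it also yields a regime absent from (2).

## 3. Similarity Labels Meet Unknown Noise

### 3.1 Transformation on labels

Let $Z_i=(A_i,\bar Y_i)$ and define the noisy similarity label

$$
\bar H_{ij}=\mathbf 1\{Z_i=Z_j\}.
$$

It equals one when the same annotator gave both examples the same label. For $G=1$ this is the Class2Simi transformation.

Given $Y=y$, the variable $Z$ has law $P_y(a,j)=T^a_{yj}/G$. These laws live on $Gc$ symbols, have entries at most $1/G$, and are pairwise $\gamma$-separated in total variation.

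### 3.2 Learning from conflicting pairs

A pair $(i,j)$ is a *conflict of $f$ against $g$* if

$$
g(X_i)=g(X_j)\qquad\text{and}\qquad f(X_i)\ne f(X_j).
$$

Take reference groups $B(i)$ and $B(j)$ from the two $f$-classes. For $l\in\{i,j\}$, put

$$
\psi(l)=\operatorname{sgn}\Big(\sum_{t\in B(i)}\bar H_{lt}-\sum_{t\in B(j)}\bar H_{lt}\Big),
\qquad V_{ij}=\psi(i)-\psi(j). \tag{3}
$$

If $g=f^*$, then $Z_i$ and $Z_j$ are exchangeable, so $V_{ij}$ is symmetric about zero whatever the noise is. If $f=f^*$, each example tends to resemble its own group, and $V_{ij}$ has positive mean.

The groups come from whole $f$-classes. They can therefore be large even when every intersection of an $f$-class with a $g$-cluster is tiny.

### 3.3 Implementation

Let $\omega=\max\{cp,\varepsilon\}$. The selection rule is a tournament in the style of Devroye and Lugosi (2001).

> **Algorithm 1.** *Input:* the instances, their similarity labels, $\mathcal F$ and $\omega$.
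>
> **Stage 1: Form reference groups**
>
> 1. Set $N=\lfloor n/2\rfloor$ and $K=\lfloor\omega N/(44c)\rfloor$. Call the first $N$ examples *references* and the next $N$ *probes*. For each $y$, draw independent Poisson$(K)$ lengths $\ell_{y,1},\ell_{y,2},\dots$
> 2. For each $f$ and $y$, let $n_y$ count the references that $f$ labels $y$. Cut from them $q_y=\lfloor n_y/(2K)\rfloor$ consecutive groups with the drawn lengths, shortening groups if references run out.
> 3. Call $y$ *active* if $q_y\ge1$. Assign the probes of each active class cyclically to its groups. Write $B(i)$ for the group of probe $i$.
>
> **Stage 2: Compare classifiers**
>
> 4. For each $(f,g)$, greedily choose a maximal set of disjoint conflicts among probes in active classes. Over this set compute $S(f,g)=\sum V_{ij}\big/\sqrt{\sum V_{ij}^2}$, with $0/0=0$.
>
> *Output:* $\hat f\in\arg\min_{g\in\mathcal F}\max_{f\in\mathcal F}S(f,g)$.

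The algorithm needs neither $\gamma$ nor $G$.

### 3.4 Sample complexity

Define

$$
r=\frac{\varepsilon}{\omega}\cdot\frac{Gc^2}{d},
\qquad
n^*=\frac{d}{\varepsilon\gamma^2}\Big(1+\sqrt r+\min\big\{(\gamma r)^{2/3},\sqrt{cr}\big\}\Big). \tag{4}
$$

For $p=0$, the ratio $r$ is the number of noise parameters per bit of the classifier.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $c\ge2$, $G,d\ge1$, $p\in[0,1/c]$ and $\varepsilon,\gamma\in(0,1]$, Algorithm 1 succeeds on every problem in Section 2 whenever $n\ge Cn^*$.*

The proof is in Appendix A.

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Let $c\ge4$, $G,d\ge1$, $p\in[0,1/c]$, $0<\varepsilon\le1/240$ and $0<\gamma\le1/16$. There are a class of $2^d$ classifiers and a distribution of $X$ for which every learner using $n\le an^*$ examples fails on some admissible target and matrices. The learner may know this distribution, see every $(X_i,A_i,\bar Y_i)$, and output any map into $[c]$.*

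The proof is in Appendix B.

The minimax sample complexity is therefore $\Theta(n^*)$, and replacing class labels by similarity labels costs at most a constant factor. For $G=1$ and $p=0$, the quantity $\varepsilon n^*$ equals (2) with $m=c^2$. Learning through an unknown matrix thus costs as much as a closeness test on its entries with error probability about $1/|\mathcal F|$.

**Remark 1.** Theorem 2 persists if every matrix must be invertible and have a strict row maximum on its diagonal. In our construction the diagonal entries are tied row maxima. Replacing $T$ by $(1-\eta)T+\eta I$ breaks the ties and, for that construction, preserves (1). It gives an invertible matrix for all but finitely many $\eta$, and changes the sample law by at most $n\eta$ in total variation.

## 4. Comparison with Pointwise Learning

**Known matrices.** If the matrices are given, the minimax sample complexity is $\Theta(d/(\varepsilon\gamma^2))$. Indeed, the Hellinger affinity bound shows that maximum likelihood prefers a fixed classifier of error above $\varepsilon$ with probability at most $(1-\varepsilon\gamma^2/2)^n$. Appendix B gives the converse.

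The parenthesis in (4) is therefore the price of not knowing the noise. It is bounded exactly when $r=O(1)$. For $p=0$ and fixed small $\varepsilon,\gamma$, the rates are as follows.

| Noise | Necessary and sufficient sample size |
|---|---|
| Known | $d$ |
| Unknown, one annotator | $d+c^{4/3}d^{1/3}$ |
| Unknown, $G\le cd$ | $d+(Gc^2)^{2/3}d^{1/3}$ |
| Unknown, $G\ge cd$ | $\sqrt{Gc^3d}$ |

For large $G$, learning succeeds even when most participating annotators label just one example. Pooling the annotators cannot achieve this. If their matrices are the $c$ cyclic permutations in equal proportions, then $\gamma=1$, but $\bar Y$ is independent of $X$.

**Learned matrices.** Forward correction with cross-entropy and freely learned matrices maximizes $\prod_iT^{A_i}_{f(X_i),\bar Y_i}$ jointly over $f$ and $T^1,\dots,T^G$.

**Theorem 3.** *Let $c\ge1024$ be a power of two and $G\ge1$. There is a problem with two candidate classifiers, $p=0$ and $\gamma=1/2$ on which this method has error at least $1/2$, with probability at least $0.8$, whenever $Gc\le n\le Gc^2/1024$.*

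The proof is in Appendix C. On the same problem, Algorithm 1 reaches any fixed accuracy with $O(\min\{(Gc^2)^{2/3},\sqrt{Gc^3}\})$ examples.

**Linear classifiers.** The fractional exponents also occur for a standard hypothesis class.

**Corollary 1.** *Let $G=1$, $p=0$, $\gamma=1/16$, $\varepsilon\le1/240$ and $c,q\ge4$. Up to logarithmic factors, the minimax sample complexity for classifiers $x\mapsto\arg\max_y\langle w_y,x\rangle$ on $\mathbb R^q$ is*

$$
\frac{cq+c^{5/3}q^{1/3}}{\varepsilon}.
$$

*With a known matrix it is $cq/\varepsilon$, again up to logarithmic factors.*

The proof is in Appendix D.

## 5. Conclusion

We determined the sample complexity of realizable learning under unknown, annotator-dependent class noise. It can be far below the number of noise parameters, and similarity labels suffice to attain it. The guarantee is statistical: Algorithm 1 compares all pairs of hypotheses and assumes $f^*\in\mathcal F$. Efficient versions for structured classes, and sharp rates under misspecification, remain open.

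## Appendix A. Proof of Theorem 1

Throughout the appendices, $C$ and $a_0,a_1,\dots$ are positive absolute constants, and $C$ may change between lines. Put

$$
\tau=\frac{\varepsilon\gamma^2n}{d},
\qquad\text{so that}\qquad
\frac{\omega n}{Gc}=\frac{\tau c}{\gamma^2r}. \tag{5}
$$

In this appendix, also put

$$
k=K/G,\qquad v=\min\{1,k\},\qquad \mu=\frac{\gamma^2}{\gamma+c/k+\sqrt{c/k}}.
$$

Note that $\mu\le v$.

### A.1 Two reference groups

**Lemma 1.** *Let $P,Q$ be laws on $Gc$ symbols, with entries at most $1/G$ and $\mathrm{TV}(P,Q)\ge\gamma$. Let $\psi_z$ be the sign of the difference between a Poisson$(KP_z)$ and a Poisson$(KQ_z)$ variable, all independent. Put $D=\sum_z(P_z-Q_z)\psi_z$. For $0\le t\le a_1K$,*

$$
\log\mathbb Ee^{-tD}\le-a_1t\mu+24t^2v/K.
$$

*Proof.* Fix a symbol with $P_z\ne Q_z$. By symmetry, assume $\delta=P_z-Q_z>0$. Put $m=P_z+Q_z$ and $x=K\delta^2/m$.

*Case $x<6$.* Let $\Lambda=Km$. Let $W_u$ be the difference of independent Poisson variables with means $(\Lambda+u)/2$ and $(\Lambda-u)/2$. Then

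$$
\frac{\mathrm d}{\mathrm du}\mathbb E\operatorname{sgn}W_u
=\tfrac12\mathbb E[\operatorname{sgn}(W_u+1)-\operatorname{sgn}(W_u-1)]
\ge P(W_u=0)=e^{-\Lambda}I_0\big(\sqrt{\Lambda^2-u^2}\big).
$$

Here $I_0(s)=\pi^{-1}\int_0^\pi e^{s\cos\theta}\,\mathrm d\theta$. Restricting to $\theta\le(1+s)^{-1/2}$ gives $I_0(s)\ge e^{s-1/2}/(\pi\sqrt{1+s})$. For $0\le u\le K\delta$, we have $\sqrt{\Lambda^2-u^2}\ge\Lambda-u^2/\Lambda\ge\Lambda-6$. Integrating in $u$ yields

$$
\mathbb E\psi_z\ge a_0K\delta/\sqrt{1+Km}.
$$

Hoeffding's lemma now gives

$$
\log\mathbb Ee^{-t\delta\psi_z}\le-\frac{a_0tK\delta^2}{\sqrt{1+Km}}+\frac{t^2\delta^2}{2}.
$$

If $Km\le2$ and $t\le a_0K/2$, the second term cancels at most half of the first. If $Km>2$, we bound the second term by $3t^2m/K$.

*Case $x\ge6$.* Here $Km\ge x>2$. A Chernoff bound gives

$$
P(\psi_z\ne1)\le e^{-K(\sqrt{P_z}-\sqrt{Q_z})^2}\le e^{-x/2}.
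$$

If $2t\delta\le x/4$, then

$$
\mathbb Ee^{-t\delta\psi_z}
\le e^{-t\delta}\big(1+e^{-x/2}(e^{2t\delta}-1)\big)
\le e^{-t\delta}\big(1+2t\delta e^{-x/4}\big)
\le e^{-t\delta/2}.
$$

Otherwise $\delta<8tm/K$, and the trivial bound $e^{t\delta}$ is at most $\exp(-t\delta/2+12t^2m/K)$.

*Summation.* In every case,

$$
\log\mathbb Ee^{-t\delta\psi_z}\le-\frac{a_1t\delta^2}{\delta+\sqrt{1+Km}/K}+\frac{12t^2m}{K}\mathbf 1\{Km>2\}.
$$

Since $m\le2/G$, the last term vanishes when $k\le1$. Its sum over symbols is therefore at most $24t^2v/K$. Moreover,

$$
\sum_z\delta_z\ge2\gamma,\qquad \sum_z\frac{\sqrt{1+Km_z}}K\le\frac ck+\sqrt{\frac{2c}k}.
$$

Cauchy–Schwarz gives $\sum_z\delta_z^2/(\delta_z+\sqrt{1+Km_z}/K)\ge\mu$. ∎

### A.2 Analysis of the algorithm

Since $r\le Gc^2$, equations (4) and (5) give $\omega n^*/c\ge c^{1/3}$. Thus $K/\log(2c)$ exceeds any required constant once $n/n^*$ is large. Also $k\asymp\tau c/(\gamma^2r)$, so

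$$
\frac{dv}{\varepsilon N\mu^2}
\le C\Big(\frac1\tau+\frac r{\tau^2}+\min\Big\{\frac{\gamma^2r^2}{\tau^3},\frac{cr}{\tau^2}\Big\}\Big). \tag{6}
$$

The right side is as small as required once $n/n^*$ is large.

**Step 1: The groups of $f^*$ are well formed.** Let $p_y=P(Y=y)$, and let $n_y$ and $t_y$ count the references and probes in class $y$. By Chernoff bounds, except with probability $3ce^{-K/8}\le0.02$, every class satisfies

$$
Np_y\le2n_y+K,\qquad t_y\le2Np_y+K, \tag{7}
$$

and its $q_y$ Poisson lengths sum to at most $2Kq_y\le n_y$. In particular, no group is shortened.

For an active class, $n_y\le4Kq_y$, and hence $t_y\le19Kq_y$. Each group therefore serves at most $19K$ probes.

For an inactive class, (7) gives $p_y<5K/N<\omega/c$ and $t_y<11K$. If $\omega=cp$, there is no such class. Otherwise $\omega=\varepsilon$, and inactive classes contain at most $11Kc\le\varepsilon N/4$ probes.

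**Step 2: Every bad classifier has many conflicts.** Fix $g$ with $\mathrm{err}(g)>\varepsilon$, and let $e(\phi)$ be its error under naming $\phi$. We claim that

$$
\sum_\phi \exp(-Ne(\phi)/16)\le3. \tag{8}
$$

If $\omega=\varepsilon$, this follows from $\varepsilon N\ge44cK$, since there are $c^c$ namings.

Suppose instead that $\omega=cp$, and let $\phi_0$ be an optimal naming. Call a cluster *small* if its mass is below $p/2$, and let $s$ count the small clusters, including empty ones. Under $\phi_0$, at least $s$ classes receive no large cluster. At most $s/2$ of them receive two or more small clusters. Each of the others contributes error at least $p/2$. Hence $s\le4e(\phi_0)/p$.

The clusters on which $\phi\ne\phi_0$ have total mass at most $2e(\phi)$, so at most $4e(\phi)/p$ of them are large. Therefore $\phi$ and $\phi_0$ differ in at most $8e(\phi)/p$ places. The sum in (8) is at most $(1+ce^{-Np/128})^c$, which is at most $3$ because $Np\ge44K$. This proves the claim.

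By a Chernoff bound and (8), the probability that some naming of $g$ makes at most $\varepsilon N/2$ probe errors is at most

$$
\sum_\phi\exp(-Ne(\phi)/8)\le3e^{-\varepsilon N/16}.
$$

Except with probability $0.02$, this happens for no bad $g$.

Suppose the algorithm selects $M$ conflicts of $f^*$ against a bad $g$. By maximality, the unmatched active probes in each $g$-cluster all belong to one true class. Naming clusters accordingly makes at most $2M+\varepsilon N/4$ probe errors. Thus $M\ge\varepsilon N/8$.

**Step 3: The target has a small score.** Fix $f$ and take $g=f^*$. Condition on the instances, the lengths, the reference labels, and the unordered pair $\{Z_i,Z_j\}$ in each conflict. Swapping the two labels negates $V_{ij}$, and the swaps are independent and fair. Hoeffding's inequality gives $P(S(f,f^*)>\sqrt{10d})\le e^{-5d}$. Except with probability $e^{-4}$,

$$
\max_fS(f,f^*)\le\sqrt{10d}.
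$$

**Step 4: Every bad classifier has a large score.** Condition on instances satisfying (7), and fix $g$ with $M\ge\varepsilon N/8$. Extend the reference labels of each true class to an infinite independent sequence, and form the groups without shortening. These groups are independent Poisson samples. They coincide with the actual groups on the event in Step 1.

For $0<\lambda\le\min\{1/34,a_1/80\}$, sum over the selected conflicts $e$ to define

$$
W=\sum_e(\lambda V_e-\lambda^2V_e^2).
$$

Let $P,Q$ be the label laws of the two classes in conflict $e$, and define $\psi_z$ and $D_e$ from its two groups as in Lemma 1. Put $U_e=\sum_z(P_z+Q_z)\psi_z^2$. Given the groups, the $V_e$ are independent, with $|V_e|\le2$, mean $D_e$ and second moment at most $2U_e$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E[e^{-W}\mid\text{groups}]\le\prod_eF_e,
\qquad F_e=\exp(-\lambda D_e+7\lambda^2U_e).
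$$

Regard groups as vertices and conflicts as edges. This loopless multigraph has maximum degree at most $19K$, so greedy coloring splits its edges into $L=40K$ matchings. Within a matching, the $F_e$ are independent. Hölder's inequality, used as in Janson (2004), gives

$$
\mathbb Ee^{-W}\le\prod_e(\mathbb EF_e^L)^{1/L}. \tag{9}
$$

We have $U_e\le\min\{2,2\ell/G\}$, where $\ell\sim\mathrm{Poisson}(2K)$ is the combined size of the two groups. Consequently,

$$
\log\mathbb Ee^{14L\lambda^2U_e}\le112L\lambda^2v.
$$

For $k>1$, this follows from $U_e\le2$. For $k\le1$, it follows from the Poisson moment generating function and $28L\lambda^2/G\le1$.

Cauchy–Schwarz and Lemma 1 with $t=2L\lambda$ now give

$$
L^{-1}\log\mathbb EF_e^L\le-a_1\lambda\mu+2000\lambda^2v.
$$

Choose $\lambda$ to be a sufficiently small absolute multiple of $\mu/v\le1$. By (9) and (6),

$$
\mathbb Ee^{-W}\le e^{-a_2M\mu^2/v}\le e^{-10d}.
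$$

Thus $W>5d$ except with probability $e^{-5d}$. When $W>0$, we have $S(f^*,g)>0$ and $W\le S(f^*,g)^2/4$. A union bound shows that, except with probability $e^{-4}$, every bad $g$ has $S(f^*,g)>\sqrt{20d}$.

No bad classifier is then selected. The total failure probability is at most $0.04+2e^{-4}<0.1$. ∎

## Appendix B. Proof of Theorem 2

Write

$$
h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2,\qquad \Delta(P,Q)=\sum\frac{(P-Q)^2}{P+Q}.
$$

We use $\mathrm{TV}\le h$, the inequalities $h^2\le\Delta\le2h^2$ and $\Delta\le2$, and subadditivity of $h^2$ over products.

### B.1 Classifiers and reduction to testing

Form $B=\lfloor(c-1)/2\rfloor\ge c/4$ blocks, each with two classes $(\beta,+)$ and $(\beta,-)$. Set

$$
\omega'=\min\{1,240\omega\},\qquad u=30\varepsilon/B\le\omega'/(2c).
$$

Each block class has a *base point* of mass $\omega'/c-u\ge u$. Each block also has points $(\beta,t,\pm)$ for $t\in[J]$, each of mass $u/J$. The point $(\beta,t,\pm)$ has class $(\beta,\pm\theta_{\beta t})$. The remaining classes have one base point each and share the remaining mass equally. Every class has mass at least $\omega'/c\ge p$.

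Take $J=d$ and $\theta_{\beta t}=\theta_t$, with $\theta$ uniform on $\{\pm1\}^d$. Each of the $d$ bits then governs instances of total mass $60\varepsilon/d$. We use no other property of how bits are assigned to pairs $(\beta,t)$.

Given an output $g$, set $\hat\theta_{\beta t}=+1$ exactly when $(\beta,t,+)$ shares a cluster with the base point of $(\beta,+)$.

Suppose $\mathrm{err}(g)\le\varepsilon$, and fix an optimal naming. At most $\varepsilon/u$ base points are misclassified. Since there are $c$ clusters, the classes receiving several clusters are no more numerous than those receiving none. They therefore also number at most $\varepsilon/u$.

In all but $2\varepsilon/u$ blocks, then, both base points are correct and each class receives one cluster. In such a block, $\hat\theta_{\beta t}\ne\theta_{\beta t}$ forces an error at $(\beta,t,+)$. The fraction $\rho$ of wrongly decoded pairs $(\beta,t)$ thus satisfies $Bu\rho\le3\varepsilon$, that is, $\rho\le0.1$.

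Give the learner a Poisson$(20n)$ number of examples. By Chebyshev's inequality, this is below $n$ with probability less than $0.06$. A successful learner would therefore achieve $\mathbb E\rho\le0.1+0.16$.

We construct a prior on the matrices, independent of $\theta$, under which flipping any one bit changes the law of the data by $h^2\le0.01$. Each decoded bit then errs with probability at least $(1-0.1)/2$. This gives $\mathbb E\rho\ge0.45$, a contradiction.

### B.2 The random matrices

Choose integers $R,M\ge1$ with $2RM\le c-2$. For each block, arrange $2RM$ labels outside it into $R$ *cells*. Labels in a cell are written $(j,\xi)\in[M]\times\{\pm1\}$. Put $b=8\gamma\le1/2$.

With probability $3/4$, class $(\beta,y)$ emits one of its block's two labels uniformly. Otherwise it chooses a cell uniformly and follows one of two rules.

- **Construction I.** Here $M=1$. The sign $\xi$ has mean $yb\sigma$, where $\sigma$ is a hidden fair sign.
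- **Construction II.** The cell has hidden fair signs $\sigma_1,\dots,\sigma_M$ and hidden weights $w\sim\mathrm{Dirichlet}(1/M,\dots,1/M)$. With probability $1/2$, the example is *heavy*: $j\sim w$ and $\xi$ is fair. Otherwise it is *light*: $j$ is uniform and $\xi$ has mean $yb\sigma_j$.

Hidden variables are independent across blocks, annotators and cells. Classes outside the blocks are labeled correctly. Rows in the same block have total variation distance at least $b/8=\gamma$. All other pairs of rows have distance at least $1/2$. Thus (1) always holds.

Fix two targets that differ in one bit. Call an example *disputed* if they label it differently, and *agreed* otherwise. Under Poisson sampling, the data in different (block, annotator, cell) triples are independent, even after averaging over the prior. The remaining data are independent of these and have the same law under both targets.

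In one triple, the disputed and agreed counts $N_1,N_0$ are independent Poisson variables with means $s,\kappa$. These satisfy

$$
s+\kappa=\frac{k_1}{R},\qquad
k_1=\frac{10\omega'n}{Gc}\asymp\frac{\tau c}{\gamma^2r},\qquad
\sum_{\text{triples}}s=\frac{300\varepsilon n}{d}. \tag{10}
$$

The instances in a triple have the same law under both targets. We may therefore condition on them and average the resulting $h^2$.

**Lemma 2.** *In Construction I, one triple contributes at most $4sb^2\min\{1,2\kappa b^2\}$ to $h^2$.*

*Proof.* Multiply each observed sign by its class sign under the first target. Let $P_i$ and $Q_i$ be the laws of $N_i$ independent signs with means $b$ and $-b$. The two mixture laws are

$$
\tfrac12(P_0\otimes P_1+Q_0\otimes Q_1)
\quad\text{and}\quad
\tfrac12(P_0\otimes Q_1+Q_0\otimes P_1).
$$

Their sum and difference both factor, so their $\Delta$-divergence is $\tfrac12\Delta(P_0,Q_0)\Delta(P_1,Q_1)$. One sign contributes at most $2b^2$ to $h^2$. Hence $\Delta(P_i,Q_i)\le\min\{2,4N_ib^2\}$. Average over the independent counts. ∎

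**Lemma 3.** *In Construction II, if $s+\kappa\le1$, one triple contributes at most $Cs\kappa b^4/M^2$ to $h^2$.*

*Proof.* Put $\ell=N_0+N_1$. Condition also on the indices $j_1,\dots,j_\ell$, whose law does not depend on the target. The posterior weight of a set $\Lambda$ of light examples is proportional to

$$
M^{-|\Lambda|}\,\mathbb E\prod_{i\notin\Lambda}w_{j_i}.
$$

Suppose two members of $\Lambda$ share an index $j$. Let $m\le\ell-2$ count the heavy examples, and let $m_j$ count those with index $j$. By the Dirichlet moment formula, making the two members heavy multiplies the weight by

$$
M^2\,\frac{(m_j+1/M)(m_j+1+1/M)}{(m+1)(m+2)}\ge\frac M{\ell^2}.
$$

For a fixed pair this operation is injective. Hence the posterior probability that some disputed light example shares an index with some agreed light example is at most $N_0N_1\ell^2/M$.

Given $\Lambda$, the density of the signs relative to fair signs is

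$$
F=\mathbb E_\sigma\prod_{i\in\Lambda}(1+b\sigma_{j_i}y_i\xi_i).
$$

We have $F\ge2^{-\ell}$. The terms of degree one in $b$ vanish, so $|F-1|\le2^\ell b^2$. If no index is shared as above, $F$ is the same under both targets: negate $\sigma_j$ at every index used by a disputed light example.

After averaging over $\Lambda$, the two densities are therefore at least $2^{-\ell}$ and differ by at most $2^{\ell+1}b^2N_0N_1\ell^2/M$. It follows that

$$
h^2\le\Delta\le2\cdot8^\ell\ell^6N_0N_1\,b^4/M^2.
$$

Finally, Poisson counts satisfy $\mathbb E[N_0N_1\varphi(\ell)]=s\kappa\,\mathbb E\varphi(\ell+2)$ for nonnegative $\varphi$. For $\varphi(\ell)=8^\ell\ell^6$ and $s+\kappa\le1$, the last expectation is bounded by an absolute constant. ∎

### B.3 Choice of parameters

Use Construction I with $R=\lfloor(c-2)/2\rfloor\ge c/5$. Summing Lemma 2 with (10) gives

$$
h^2\le C\tau\min\{1,\gamma^2k_1/c\}\le C\min\{\tau,\tau^2/r\}. \tag{11}
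$$

If $\lceil k_1\rceil\le(c-2)/2$, we may instead use Construction II with

$$
R=\lceil k_1\rceil,\qquad M=\lfloor(c-2)/(2R)\rfloor\ge c/(8R).
$$

Summing Lemma 3 gives

$$
h^2\le C\tau\gamma^2\,\frac{k_1+k_1^2}{c^2}
\le C\Big(\frac{\tau^2}{cr}+\frac{\tau^3}{\gamma^2r^2}\Big). \tag{12}
$$

If $\lceil k_1\rceil>(c-2)/2$, then $k_1\ge c/8$. The first bound in (11) then shows that Construction I also satisfies (12).

Now suppose $n\le an^*$. Then $\tau$ is at most $3a$ times one of

$$
1,\qquad\sqrt r,\qquad\min\{(\gamma r)^{2/3},\sqrt{cr}\}.
$$

Apply (11) in the first two cases and (12) in the third. For small enough $a$, we obtain $h^2\le0.01$, as required. ∎

If the hidden signs in Construction I are revealed, each disputed example in a cell contributes at most $2b^2$, so $h^2\le C\tau$. This proves the known-matrix lower bound used in Section 4.

## Appendix C. Proof of Theorem 3

Let $X=(Y,V)$, where $Y$ is uniform on $c/512$ classes and $V$ is independently uniform on $[c]$. The candidates are $f^*(X)=Y$ and $g(X)=V$. Then $\mathrm{err}(g)=1-512/c\ge1/2$.

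Take the $c-1$ nonconstant rows of a Sylvester–Hadamard matrix and the negative of one of them. For every annotator, let the rows of $T$ be uniform on the positive entries of these $c$ vectors. All entries are at most $2/c$, and (1) holds with $\gamma=1/2$.

Let $\alpha_i$, $\beta_i$ and $\beta_i'$ count the examples, including $i$, that share with example $i$ the values of $(A,Y,\bar Y)$, $(A,Y)$ and $(A,V)$, respectively. The maximized likelihood of $f^*$ is $\prod_i\alpha_i/\beta_i$. That of $g$ is at least $\prod_i1/\beta_i'$. By the AM–GM inequality, their ratio is at most

$$
\Big(\frac1n\sum_i\alpha_i\cdot\frac1n\sum_i\beta_i'\cdot\frac1n\sum_i\frac1{\beta_i}\Big)^n.
$$

Put $k=n/(Gc)\in[1,c/1024]$. Then $\mathbb E\alpha_i\le1+1024k/c\le2$ and $\mathbb E\beta_i'\le1+k\le2k$. The sum $\sum_i1/\beta_i$ counts the observed values of $(A,Y)$, so the third average is at most $1/(512k)$.

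By Markov's inequality, with probability at least $0.8$ the product of the averages is at most $20\cdot20k/(512k)<1$. The method then selects $g$. ∎

## Appendix D. Proof of Corollary 1

**Upper bounds.** On $n$ points, a linear classifier is determined by the signs of $n\binom c2$ linear forms in $cq$ variables. There are therefore at most $(nc^2)^{cq}$ labelings. Set $d=\lceil2cq\log_2(nc^2)\rceil$, so that $2^d$ also bounds the number of labelings after composition with a naming.

Steps 3 and 4 of Appendix A condition on the instances, so their union bounds need only range over these labelings. Step 1 is unchanged.

In Step 2, use the relative deviation inequality of Anthony and Shawe-Taylor (1993). For binary losses with at most $\Pi$ patterns on $2N$ points, true risks $R$ and empirical risks $\hat R$ on $N$ points, it states that

$$
P\big(\text{some loss has }R-\hat R>\eta\sqrt R\big)\le4\Pi e^{-\eta^2N/4}.
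$$

Taking $\eta=\sqrt\varepsilon/2$ shows that every naming of every bad classifier makes more than $\varepsilon N/2$ probe errors, except with probability $4\cdot2^de^{-\varepsilon N/16}$. Thus Theorem 1 applies with this $d$.

For $G=1$, $p=0$ and fixed $\gamma$, equation (4) has order $(d+c^{4/3}d^{1/3})/\varepsilon$. Solving for $n$ gives the stated upper bound.

With a known matrix, condition on the same event. A bad labeling has likelihood at least that of the target with probability at most $e^{-\varepsilon N\gamma^2/4}$. A union bound gives $\tilde O(cq/\varepsilon)$.

**Lower bounds.** In Appendix B, take $J=q-3$ and let all $\theta_{\beta t}$ be independent. There are $d=BJ\asymp cq$ bits, each governing mass $60\varepsilon/d$.

Choose orthonormal vectors $e_0,\dots,e_J$, and distinct unit vectors $z_\beta$ in the orthogonal plane. Place the base points at $z_\beta\pm e_0$ and the points $(\beta,t,\pm)$ at $z_\beta\pm e_t$. Use the weights

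$$
w_{\beta,\pm}=\Gamma z_\beta\pm\Big(e_0+\sum_t\theta_{\beta t}e_t\Big).
$$

Give each remaining class its own unit vector $z$ in that plane, with base point $z$ and weight $\Gamma z$. For sufficiently large $\Gamma$, these linear classifiers realize every target of the construction. Both lower bounds follow from Appendix B. ∎
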